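# A Short Proof of the Regret Bound for Data-pooling Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Pu (2022) combine target and historical data in perturbed value iteration, and obtain a regret bound strictly smaller than the bound without pooling. We give a short proof of their theorem whose only external tool is Hoeffding's inequality. The proof follows one number, the minimum over policies of suboptimality plus confidence width. It needs no second copy of the perturbation, and it covers the same perturbation laws with the same factor $1+2/p_0$. One coefficient in the printed theorem must be corrected: the statement has $H(\bar W+1)$, whereas the original proof arrives at $H(H\bar W+1)$. We prove the latter version, with a better constant, and show by a three-state example that the former is false.

## 1. Introduction

A hospital that tailors follow-up care to narrow patient classes sees few patients in each class. Records from other populations reduce the variance of its estimates, but they introduce bias. Chen, Shi and Pu (2022), henceforth CSP, balance these effects inside perturbed least-squares value iteration (LSVI). Their main result is Theorem 2, stated formally in their appendix. It bounds the regret of the pooled algorithm by a sum of confidence radii, and shows that pooling reduces this sum. This paper gives a simpler proof.

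### 1.1. Challenges

The first challenge is that a randomly perturbed model is optimistic only with some probability $p_0$. The regret of the other episodes must still be charged to policies that the algorithm actually uses. CSP import this step from Russo (2019, Lemma 6), who introduces a second, independently perturbed model and bounds the prediction errors of both.

The second challenge is that the perturbation is bounded only with high probability. Intersecting optimism with boundedness lowers $p_0$, which changes the constant in the theorem.

### 1.2. Overview and Contributions

**I. A Direct Regret Analysis.** Let $B_t(\pi)$ be the confidence width of policy $\pi$ in episode $t$, and let $\pi_t$ be the policy played. Consider
$$g_t=\min_\pi\{V^*-V(\pi)+B_t(\pi)\}.$$
When the widths are valid, the regret of the episode is at most $g_t+B_t(\pi_t)$. When the episode is also optimistic, $g_t\le 2B_t(\pi_t)$. Since $g_t$ is fixed before the perturbation is drawn, these two inequalities give the factor $1+2/p_0$. Stopping at the first failure of the widths resolves the second challenge without lowering $p_0$.

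**II. One Radius.** A single application of Hoeffding's inequality covers rewards, transitions and values. The three radii are multiples of one function, which is monotone by its definition. The complete proof occupies Appendix A.

**III. The Correct Coefficient.** The printed statement of CSP cannot be proved, because it is false for large $H$. We prove the bound displayed at the end of their regret analysis, and show that the order $H^2$ of its transition coefficient is necessary.

## 2. Literature Review

**Data Pooling.** The algorithm, its weights and the comparison of radii are due to CSP. We refer throughout to their arXiv text, and have not consulted the technical companion to the later journal version. Cheung and Lyu (2024), Zhang and Sinclair (2026) and Wu et al. (2026) study biased offline data with other algorithms.

**Randomized Exploration in Bandits.** Optimism with constant probability underlies the analyses of Agrawal and Goyal (2013), Abeille and Lazaric (2017) and Janz et al. (2024). Agrawal and Goyal divide the arms into saturated and unsaturated ones. From that approach, Kveton et al. (2019) extract a factor $1+2/(p_0-p')$, where $p'$ bounds the probability of a large perturbation. Hamidi and Bayati (2020) use the largest lower confidence bound as a baseline. These are the closest precedents for our argument: $V^*-g_t$ is such a baseline, centered at the true policy values.

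**Regret Analysis for RL.** We retain the value-difference identity and the optimism calculation of Russo (2019, Lemmas 3 and 5), and the usual counting of visits (Jaksch et al. 2010). Zanette et al. (2020) and Agrawal et al. (2021) analyze modified algorithms. The latter obtain sharper bounds for clipped values, using an independent perturbation and an auxiliary minimization over perturbations. Our contribution is a complete analysis of the CSP algorithm that needs neither of these devices, nor a partition of the policies.

## 3. Model Formulation

### 3.1. MDP Model

The target MDP has horizon $H$, $S$ states, $A$ actions and a fixed initial state. At a triple $x=(h,s,a)$, the reward lies in $[0,1]$ and has mean $r(x)$, and the next state has law $P(x)$. Policies are deterministic and Markov.

We write $V(\pi)$ for the value of $\pi$. An optimal policy is denoted by $\pi^*$, its value functions by $V_h^*$ and $Q^*$, and its value by $V^*=V(\pi^*)$. Over $T$ episodes,
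$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(V^*-V(\pi_t)\big).$$

### 3.2. Reinforcement Learning Framework

Let $n_t(x)$ be the number of visits to $x$ before episode $t$. At each $x$, the learner also has a fixed number $N(x)\ge0$ of independent samples from a historical MDP $(r_0,P_0)$. These have rewards in $[0,1]$ and are independent of the target samples. Put $N=\min_xN(x)$.

**Assumption 1.** For a known $\Delta>0$ and every $x$, we have $|r(x)-r_0(x)|\le\Delta$ and $\|P(x)-P_0(x)\|_1\le\Delta$.

Fix $\delta\in(0,1)$, and define
$$\ell=\tfrac12\log\frac{2HSAT}{\delta},\qquad \kappa=2\sqrt{1+\frac{S\log2}{2\ell}},\qquad \nu=\frac{\ell}{\Delta^2},\qquad m=\Big\lceil\frac{T}{SA}\Big\rceil .$$

## 4. Background: Perturbed LSVI

In episode $t$, perturbed LSVI forms estimates $(\hat r_t,\hat P_t)$ and draws fresh i.i.d. variables $\xi_t(x)\sim\xi$. It sets $w_t(x)=\varepsilon_V\,\xi_t(x)$, where $\varepsilon_V$ is the current value radius at $x$. It then acts greedily with respect to
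$$\tilde Q_t(x)=\hat r_t(x)+w_t(x)+\hat P_t(x)\cdot\max_y\tilde Q_t(h+1,\cdot,y),\qquad \tilde Q_t(H+1,\cdot,\cdot)=0. \tag{1}$$
Thus $\pi_t$ maximizes $\tilde V_t(\pi)$, the value of $\pi$ in the model $(\hat r_t+w_t,\hat P_t)$.

CSP use five conditions. The first three require each inequality below to hold with probability at least $1-\delta$, simultaneously for all $t\le T$ and all $x$. The radii are evaluated at $n_t(x)$.

- (i) $|\hat r_t(x)-r(x)+(\hat P_t(x)-P(x))\cdot V^*_{h+1}|\le\varepsilon_V$.
- (ii) $\|\hat P_t(x)-P(x)\|_1\le\varepsilon_P$.
- (iii) $|\hat r_t(x)-r(x)|\le\varepsilon_R$.

The last two concern the perturbation, with constants $p_0\in(0,1]$ and $\bar W>0$.

- (iv) $\mathbb P\big(\sum_{i=1}^{HS}\alpha_i(\xi_i-1)\ge0\big)\ge p_0$ for all $\alpha_i\ge0$, where the $\xi_i\sim\xi$ are i.i.d.
- (v) $\mathbb P\big(\max_{t\le T,\,x}|\xi_t(x)|\le\bar W\big)\ge1-\delta$.

CSP assume a strict inequality inside (iv), and require (ii) and (iii) only at visited triples. Our versions therefore assume slightly less and conclude slightly more. Without pooling, their Hoeffding radii are
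$$\big(\varepsilon_R^H(n),\varepsilon_P^H(n),\varepsilon_V^H(n)\big)=(1,\kappa,H)\sqrt{\ell/n},\qquad n\ge1. \tag{2}$$

## 5. Data-pooling Algorithm and Its Guarantee

Section 5.1 treats the estimators, and Section 5.2 treats the regret.

### 5.1. Data-pooling Estimators and Their Confidence Radii

Suppose a triple has $n$ target samples and $k$ historical samples. CSP estimate its reward and transition law by averaging the two empirical means. The target mean receives weight $\lambda_{n,k}=1$ if $n\ge\nu$, and otherwise
$$\lambda_{n,k}=\frac{n+nk\Delta/D}{n+k},\qquad D=\sqrt{(n+k)\ell-nk\Delta^2}. \tag{3}$$
If $n=k=0$, take $\hat r=0$ and any probability vector $\hat P$. The initialization $\hat P=0$ is also allowed, read as a move to a terminal state of value zero.

For $\lambda\in[0,1]$, define
$$\sigma_{n,k}(\lambda)=\sqrt{\ell\Big(\frac{\lambda^2}{n}+\frac{(1-\lambda)^2}{k}\Big)},\qquad e_{n,k}(\lambda)=\sigma_{n,k}(\lambda)+(1-\lambda)\Delta,$$
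where $0/0=0$ and $c/0=\infty$ for $c>0$. Our radii are
$$\rho(n,k)=\min\Big\{1,\min_\lambda e_{n,k}(\lambda)\Big\},\qquad \big(\varepsilon_R^{DP},\varepsilon_P^{DP},\varepsilon_V^{DP}\big)=(1,\kappa,H)\,\rho. \tag{4}$$
By definition, $\rho$ is nonincreasing in both arguments. The cap at $1$ makes explicit the inequality $\varepsilon_V\le H$, which CSP use in their proof.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) If $n+k\ge1$, then $\lambda_{n,k}$ minimizes $e_{n,k}$. For $n\ge1$, the minimum is at most $\sqrt{\ell/n}$, and it is strictly smaller if $k\ge1$ and $n<\nu$.*

*(b) For fixed $x$, $n$ and $k$, each inequality in (i)–(iii), with radii (4), fails with probability at most $\delta/(HSAT)$.*

The proof is in Appendix A.1. Part (a) shows that the pooled radii improve on (2) even before the cap is applied.

### 5.2. Regret Bound for Data-pooling Perturbed LSVI

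The data-pooling algorithm runs (1) with the pooled estimates and
$$w_t(x)=H\rho_t(x)\xi_t(x),\qquad \rho_t(x)=\rho(n_t(x),N(x)).$$

**Theorem 2.** *Suppose that Assumption 1 holds and that $\xi$ satisfies (iv) and (v). Then the data-pooling algorithm satisfies (i)–(v) with the radii $\varepsilon^{DP}(\cdot,N)$, and*
$$\mathrm{Regret}(T)\le\Big(1+\frac2{p_0}\Big)HSA\,(1+H\bar W)\Big(1+\frac{\kappa(H-1)}4\Big)\sum_{n=0}^{m-1}\rho(n,N)+4HT\delta. \tag{5}$$
*Consequently,*
$$\mathrm{Regret}(T)\le\Big(1+\frac2{p_0}\Big)HSA\sum_{n=1}^{m}\Big(\varepsilon_R^{DP}(n,N)+H(H\bar W+1)\varepsilon_P^{DP}(n,N)+\bar W\varepsilon_V^{DP}(n,N)\Big)+4HT\delta. \tag{6}$$
*If $N\ge1$ and $\Delta<\sqrt\ell$, the right side of (6) is strictly smaller than the no-pooling bound, which is the same expression with the radii (2).*

The proof is in Appendix A.2. The sum in (6) starts at $1$, as in the informal theorem of CSP. It therefore also gives the version starting at $0$ in their formal theorem.

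**Remark 1 (The Printed Coefficient).** CSP state the bound with $H(\bar W+1)$ in front of $\varepsilon_P$. Their proof ends with $H^2\bar W+H$, the coefficient in (6). For $H\le5$, (5) implies the printed formal bound with the radii (4). Section 6 shows that the printed bound fails in general.

**Remark 2 (Other Conventions).** The proof of (5) uses only three properties of $\rho_t$:

- It is determined by the past.
- The radii $(1,\kappa,H)\rho_t$ satisfy (i)–(iii).
- It obeys $\rho_t(x)\le\bar\rho(n_t(x))$ for a nonincreasing function $\bar\rho\le1$.

The conclusion is (5) with $\bar\rho$ in place of $\rho(\cdot,N)$. One may thus scale the perturbation using $N$ instead of $N(x)$, or use the trivial radius at unvisited triples. If the cap is removed and $\bar\rho\le c$ with $c\ge1$, the same proof gives (5) with $1+cH\bar W$ in place of $1+H\bar W$.

Theorem 1 of CSP asserts the existence of radii that improve on (2), and (4) provides them. Their appendix constructs the particular transition radius
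$$\eta(n,k)=\kappa\,\sigma_{n,k}(\lambda_{n,k})+(1-\lambda_{n,k})\Delta,$$
which can be smaller than $\kappa\rho(n,k)$. It need not decrease in $n$, so the usual counting argument does not apply to it directly. The result nevertheless holds for this choice too.

**Proposition 1.** *Condition (ii), the bound (6) and the strict comparison remain true with $\eta(n,N)$ in place of $\varepsilon_P^{DP}(n,N)$.*

This supplement is proved in Appendix B.

## 6. Case Study: Necessity of the Corrected Coefficient

Consider the states $0$ (healthy), $1$ (ill) and $2$, and the actions $0$ and $1$ (intervene). A patient starts in state $0$. The reward is $1$ in state $0$ and zero elsewhere. Taking action $0$ in state $0$ at the first epoch leads to state $1$. All other target transitions leave the state unchanged, so state $2$ is unreachable.

The historical MDP is the same, except that state $1$ leads to state $2$ with probability $\Delta/2$. The algorithm is drawn to the large bonus at state $2$, which target observations never reduce.

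**Proposition 2.** *In this model, take $\xi\equiv20$, $\bar W=20$, $p_0=1/2$, $\Delta=H^{-2}$, $T=H^5$ and $\delta=12HTe^{-2H}$. There are historical sample sizes with $N=1$ for which, as $H\to\infty$,*
$$\mathrm{Regret}(T)=(1-o(1))H^6.$$
*If the coefficient of $\varepsilon_P^{DP}$ in (6) is replaced by $C\ge0$, the right side is $O((C+H)H^4)$, even when the sum starts at $0$.*

The printed coefficient would give regret $O(H^5)$. Any valid coefficient must have order at least $H^2$ in this example. The proof is in Appendix C, which also shows that the cap in (4) cannot be omitted from (6).

## 7. Conclusion and Future Work

The regret guarantee for data pooling follows from one concentration inequality, one value-difference identity and two inequalities for $g_t$. The pooling rule enters the proof of (5) only through the validity and monotonicity of its radius. It would be useful to know which changes to the algorithm recover a transition coefficient linear in $H$ for every perturbation law satisfying (iv) and (v).

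## Appendix A. Proof of the Main Results

We use the following inequality of Hoeffding (1963). If $Z$ is a sum of independent variables lying in intervals of lengths $c_i$, then for $u>0$,
$$\mathbb P\Big(|Z-\mathbb EZ|>\sqrt{\tfrac u2\textstyle\sum_ic_i^2}\Big)\le2e^{-u}.$$

### A.1. Confidence Radii

**Proof of Theorem 1.** (a) If $n=0$ or $k=0$, then $\lambda_{n,k}$ is the only weight at which $e_{n,k}$ is finite. Otherwise $e=e_{n,k}$ is convex, with $e(1)=\sqrt{\ell/n}$ and
$$e'(\lambda)=\frac{\ell}{\sigma_{n,k}(\lambda)}\Big(\frac\lambda n-\frac{1-\lambda}k\Big)-\Delta.$$
In particular, $e'(1)=\sqrt{\ell/n}-\Delta$, so $1$ is a minimizer exactly when $n\ge\nu$. For $n<\nu$, we have $D^2-n^2\Delta^2=(n+k)(\ell-n\Delta^2)>0$, so the weight (3) lies in $(0,1)$. At this weight, substitution gives
$$\frac\lambda n-\frac{1-\lambda}k=\frac\Delta D,\qquad \sigma_{n,k}(\lambda)=\frac\ell D. \tag{7}$$
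Hence $e'(\lambda)=0$.

(b) The reward, transition and value errors never exceed $1$, $2$ and $H$, respectively. Since $\kappa\ge2$, we may assume $\rho(n,k)<1$. Then $\rho=\sigma+\beta$, where $\sigma=\sigma_{n,k}(\lambda_{n,k})$ and $\beta=(1-\lambda_{n,k})\Delta$.

Let $\phi(R,s')$ be a function of the reward and next state, with values in an interval of length $c$. By Hoeffding's inequality, its pooled average is within $c\sigma\sqrt{u/(2\ell)}$ of its expectation, except with probability $2e^{-u}$. Assumption 1 bounds the bias relative to the target mean. We make the following choices.

| $\phi(R,s')$ | $c$ | $u$ | deviation | bias at most |
|---|---|---|---|---|
| $R$ | $1$ | $2\ell$ | $\sigma$ | $\beta$ |
| $R+V^*_{h+1}(s')$ | $H$ | $2\ell$ | $H\sigma$ | $H\beta$ |
| $z(s')$, for $z\in\{\pm1\}^S$ | $2$ | $2\ell+S\log2$ | $\kappa\sigma$ | $\beta$ |

Since $2e^{-2\ell}=\delta/(HSAT)$, the first two rows give the reward and value bounds. For transitions, use $\|v\|_1=\max_z z\cdot v$ and a union bound over the $2^S$ sign vectors, as in Weissman et al. (2003). This gives the radius $\kappa\sigma+\beta\le\kappa\rho$. ∎

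### A.2. Regret Bound

**Proof of Theorem 2.** Write $\bar\rho(n)=\rho(n,N)$, so that $\rho_t(x)\le\bar\rho(n_t(x))\le1$.

Draw the successive target samples at each triple in advance (Lattimore and Szepesvári 2020, Section 4.6). Each estimate at $x$ uses the first $n$ of these samples, for some $0\le n<T$. Theorem 1(b) and a union bound over the $HSAT$ pairs $(x,n)$ give (i)–(iii) with the radii $(1,\kappa,H)\rho_t(x)$. They therefore hold with the radii $\varepsilon^{DP}(\cdot,N)$ as well.

Call episode $t$ *good* if, for every $x$, the three inequalities hold with the radii $(1,\kappa,H)\rho_t(x)$, and $|\xi_t(x)|\le\bar W$. Let $\tau$ be the first episode that is not good, with $\tau=\infty$ if there is none. Then $\mathbb P(\tau\le T)\le4\delta$. Let $\mathcal F_t$ be the information available just before $\xi_t$ is drawn. All sums over $t$ are restricted to $t\le T$.

Consider two models $(f,K)$ and $(f',K')$, each consisting of mean rewards and transition laws. Let $U_h$ be the value-to-go of $\pi$ in the second. Then
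$$V^{f,K}(\pi)-V^{f',K'}(\pi)=\mathbb E_\pi^K\sum_{h=1}^H\big[(f-f')(x_h)+(K-K')(x_h)\cdot U_{h+1}\big], \tag{8}$$
where $x_h=(h,s_h,a_h)$ is the trajectory of $\pi$ under $K$. Indeed, the summand equals $f(x_h)+K(x_h)\cdot U_{h+1}-U_h(s_h)$, and the terms involving $U$ telescope in expectation.

**Step 1: Widths.** With the counts $n_t$ held fixed, define
$$B_t(\pi)=\mathbb E^P_\pi\sum_{h=1}^Hc_h\,\bar\rho(n_t(x_h)),\qquad c_h=(1+H\bar W)\Big(1+\frac{\kappa(H-h)}2\Big).$$
We claim that in a good episode,
$$|\tilde V_t(\pi)-V(\pi)|\le B_t(\pi)\quad\text{for every }\pi. \tag{9}$$
The value $\tilde V_t(\pi)$ lies between the values of $\pi$ in the two models $(\hat r_t\pm H\bar W\rho_t,\hat P_t)$. Apply (8) with $(f,K)=(r,P)$ and either of these as the second model. The reward term is at most $(1+H\bar W)\rho_t(x_h)$ in absolute value. The function $U_{h+1}$ takes values in an interval of length $(H-h)(1+H\bar W)$. The transition term is at most half this length times $\|P(x_h)-\hat P_t(x_h)\|_1\le\kappa\rho_t(x_h)$ in absolute value. This proves (9).

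**Step 2: Optimism.** Let $d_t(x)$ be the probability that $\pi^*$ visits $x$ under $\hat P_t$. Define the event
$$O_t=\Big\{\sum_xd_t(x)\rho_t(x)\big(\xi_t(x)-1\big)\ge0\Big\}.$$
The weights are $\mathcal F_t$-measurable, and at most $HS$ of them are nonzero. By (iv), $\mathbb P(O_t\mid\mathcal F_t)\ge p_0$.

Now apply (8) to $\pi^*$, with the perturbed model first and the true model second. In a good episode in which $O_t$ occurs, (i) gives
$$\tilde V_t(\pi^*)-V^*\ge H\sum_xd_t(x)\rho_t(x)\big(\xi_t(x)-1\big)\ge0. \tag{10}$$

**Step 3: From widths to regret.** Put
$$b_t=B_t(\pi_t),\qquad g_t=\min_\pi\{V^*-V(\pi)+B_t(\pi)\}.$$
The number $g_t$ is $\mathcal F_t$-measurable. All counts are zero in the first episode, so $0\le g_t\le B_t(\pi^*)\le b_1$. In a good episode, (9) gives, for every $\pi$,
$$V(\pi_t)+b_t\ \ge\ \tilde V_t(\pi_t)\ \ge\ \tilde V_t(\pi)\ \ge\ V(\pi)-B_t(\pi).$$
Maximizing over $\pi$ yields $V^*-V(\pi_t)\le g_t+b_t$. If $O_t$ also occurs, the first two inequalities with $\pi=\pi^*$, together with (10), give $V^*-V(\pi_t)\le b_t$. Choosing $\pi=\pi_t$ in the definition of $g_t$ then gives $g_t\le2b_t$.

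Since $\{t\le\tau\}\in\mathcal F_t$, it follows that
$$p_0\,\mathbb E\sum_{t\le\tau}g_t\ \le\ \mathbb E\sum_{t\le\tau}g_t\mathbf 1_{O_t}\ \le\ 2\,\mathbb E\sum_tb_t.$$
In the last inequality, each term with $1<t<\tau$ is at most $2b_t$, and the terms $t=1$ and $t=\tau$ total at most $2b_1$. Therefore
$$\mathrm{Regret}(T)\le\mathbb E\sum_{t<\tau}(g_t+b_t)+HT\,\mathbb P(\tau\le T)\le\Big(1+\frac2{p_0}\Big)\mathbb E\sum_tb_t+4HT\delta. \tag{11}$$

**Step 4: Counting.** Let $x_h^t$ be the triple visited at stage $h$ of episode $t$. Conditioning on $\mathcal F_t$ and $\pi_t$ gives $\mathbb Eb_t=\mathbb E\sum_hc_h\bar\rho(n_t(x_h^t))$. For fixed $h$, each integer occurs at most $SA$ times among the $T$ counts $n_t(x^t_h)$. Since $\bar\rho$ is nonincreasing,
$$\sum_t\bar\rho(n_t(x_h^t))\le SA\sum_{n=0}^{m-1}\bar\rho(n). \tag{12}$$
Combining (11), (12) and $\sum_hc_h=H(1+H\bar W)(1+\kappa(H-1)/4)$ proves (5).

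It remains to put the bound in the form (6). That inequality is trivial for $\delta\ge1/4$, so assume $\delta<1/4$, which implies $\ell>1$. Then
$$\bar\rho(n-1)\le\sqrt2\,\bar\rho(n)\qquad(n\ge1). \tag{13}$$
For $n\ge2$, this follows from $e_{n-1,N}\le\sqrt2\,e_{n,N}$. For $n=1$, it follows from
$$\sqrt2\,e_{1,N}(\lambda)\ge\lambda\sqrt\ell+(1-\lambda)e_{0,N}(0)\ge\bar\rho(0).$$
Now (5), (13) and $\sqrt2\,(1+\kappa(H-1)/4)\le1+\kappa H$ give (6), whose summand equals $(1+H\bar W)(1+\kappa H)\bar\rho(n)$.

Taking $N(x)\equiv0$ gives the no-pooling bound. Theorem 1(a) compares the two sums term by term. The inequality at $n=1$ is strict when $N\ge1$ and $\Delta<\sqrt\ell$. ∎

## Appendix B. The Alternative Transition Radius

**Proof of Proposition 1.** The calculation in Appendix A.1 gives $\eta(n,k)$ as a transition radius. This radius is nonincreasing in $k$. Indeed, it is independent of $k$ for $n\ge\nu$. For $n<\nu$, it equals $\min_\lambda e_{n,k}(\lambda)+(\kappa-1)\ell/D$ by (7), and $D$ increases with $k$. Thus (ii) holds with $\eta(\cdot,N)$, taking the trivial radius when $n=N=0$. The strict comparison follows from $\eta\le\kappa\min_\lambda e_{n,k}(\lambda)$.

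For the regret bound, again assume $\delta<1/4$. Write
$$\lambda_n=\lambda_{n,N},\qquad \sigma_n=\sigma_{n,N}(\lambda_n),\qquad \beta_n=(1-\lambda_n)\Delta,\qquad \eta_n=\kappa\sigma_n+\beta_n.$$
Then $\bar\rho(n)\le\sigma_n+\beta_n\le\eta_n$. With sums running over $1\le n\le m$, we must show that
$$\mathrm{Regret}(T)\le\Big(1+\frac2{p_0}\Big)HSA(1+H\bar W)\sum\big(\bar\rho(n)+H\eta_n\big)+4HT\delta. \tag{14}$$

**Case 1: $N\le2\nu$ or $m\ge2\nu$.** We first check that $\sum\beta_n\le\sqrt2\sum\sigma_n$.

- If $N=0$, every $\beta_n$ is zero.
- If $1\le N\le2\nu$, then $\sigma_n\ge(1-\lambda_n)\sqrt{\ell/N}\ge\beta_n/\sqrt2$.
- If $m\ge2\nu$, let $j=\lceil\nu\rceil-1$. Then $\sum\beta_n\le j\Delta$, while $\sigma_n=\sqrt{\ell/n}\ge\Delta/\sqrt2$ for $j<n\le2j$.

Hence $\kappa\sum\bar\rho(n)\le(1+\sqrt2)\sum\eta_n$. Since $\sqrt2(1+\sqrt2)<4$,
$$\sqrt2\Big(1+\frac{\kappa(H-1)}4\Big)\sum\bar\rho(n)\le\sqrt2\sum\bar\rho(n)+(H-1)\sum\eta_n\le\sum\big(\bar\rho(n)+H\eta_n\big).$$
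Thus (5) and (13) imply (14).

**Case 2: $m<2\nu<N$.** Put $q=\sqrt{\ell/N}+\Delta$, so that $\rho_t(x)\le q$ always. For $1\le n\le m$, we have $\sqrt{\ell/n}\ge\Delta/\sqrt2\ge q/(1+\sqrt2)$. The inequality $2\sqrt{u^2+v^2}\ge\sqrt3\,u+v$ then gives
$$\eta_n\ge2\sigma_n+\beta_n\ge\sqrt3\,\lambda_n\sqrt{\ell/n}+(1-\lambda_n)q\ge\tfrac23q.$$
The first term on the right of (14) is therefore at least $\frac23(1+2/p_0)(1+H\bar W)TH^2q$.

In a good episode, subtract the Bellman equation from (1) and use (i). Backward induction gives
$$|\tilde Q_t(x)-Q^*(x)|\le(H-h+1)(1+\bar W)Hq.$$
A greedy action loses at most twice this amount in $Q^*$. Hence
$$V^*-V(\pi_t)=\mathbb E^P_{\pi_t}\sum_h\big(V_h^*(s_h)-Q^*(x_h)\big)\le H^2(H+1)(1+\bar W)q.$$
Episodes that are not good contribute at most $4HT\delta$ to the regret. It remains to verify that
$$(H+1)(1+\bar W)\le\tfrac23(1+2/p_0)(1+H\bar W). \tag{15}$$

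If $\bar W\ge1$, the right side is at least $2(1+H\bar W)$. This exceeds the left side by $(H-1)(\bar W-1)\ge0$.

If $\bar W<1$, apply (iv) with one nonzero weight to get $\mathbb P(\xi\ge1)\ge p_0$. By (v), $3/4\le(1-p_0)^{HSAT}\le e^{-p_0H}$, so $p_0\le1/(3H)$. The right side of (15) is then at least $4H\ge2(H+1)$, as required. ∎

## Appendix C. Details on the Case Study

**Proof of Proposition 2.** Assumption 1 and conditions (iv) and (v) hold. The inequality inside (iv) is strict for every nonzero weight vector. The parameters give $\ell=H$, $\nu=T$ and $\kappa=O(1)$.

Take $N(x)=k$ at triples with state $1$, where $k$ will be large, and $N(x)=1$ elsewhere. Then
$$\sum_{n=0}^m\bar\rho(n)\le1+2\sqrt{\ell m}=O(H^3),\qquad 4HT\delta=o(1). \tag{16}$$
This proves the assertion about the right side of (6).

Every count used by the algorithm is less than $\nu$. By (3), $\max_{n<T}\lambda_{n,k}\to0$ as $k\to\infty$. By the law of large numbers, we can thus choose $k$ so that the following holds with probability at least $1-1/H$: in every episode, each estimated transition probability from state $1$ to state $2$ is at least $\Delta/4$. We work on this event.

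Consider a policy that begins with action $0$. In the estimated model, its expected number of epochs in state $2$ is at least
$$\sum_{h=2}^H\big(1-(1-\Delta/4)^{h-2}\big)=\tfrac18-o(1).$$
State $2$ is never visited, so its perturbed reward is always $20H\rho(0,1)=20H$. All perturbed rewards are nonnegative. The policy therefore has perturbed value at least $2H$ for large $H$.

If episode $t$ begins with action $1$, its trajectory stays in state $0$ in both the true and the estimated model. Since $\pi_t$ maximizes the perturbed value,
$$2H\le\tilde V_t(\pi_t)=H+20H\sum_h\rho_t(x_h^t).$$
Each such episode has $\sum_h\rho_t(x_h^t)\ge1/20$. By (12) and (16), there are only $O(H^4)=o(T)$ of them. Every other episode has regret $H-1$. Hence $\mathrm{Regret}(T)=(1-o(1))H^6$. ∎

**Remark 3 (Role of the Conventions).** The proof is unchanged if the perturbation uses $N$ instead of $N(x)$, or the trivial radius at unvisited triples.

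It also applies when the cap in (4) is removed. State $2$ then has perturbed reward at least $20H^{3/2}$. Taking $\Delta=H^{-5/2}$ and $T=H^6$, with $\delta$ given by the same formula, the same argument gives regret $(1-o(1))H^7$. The right side of (6) is then only $O(H^{13/2})$. Thus both the cap and the corrected coefficient are needed.
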